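# On the Limits of Discretized Metric Temporal Logic for Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how badly time discretization can behave for the probability that a Brownian motion satisfies a formula of Metric Interval Temporal Logic. Ikeda, Yamagata and Kihara proved convergence for formulas with unnested diamond operators and gave one formula with a wrong limit. We consider formulas with one atom, integer endpoints and possibly unbounded until operators, evaluated with step $1/n$. The limits of their discretized probabilities are exactly the limit-computable reals in $[0,1]$. The sets of $n$ at which these probabilities are positive are exactly the context-sensitive sets. Existence of the limit is $\Pi^0_3$-complete, and convergence to the continuous-time probability is $\Pi^0_3$-hard, so no effective criterion characterizes convergence. All lower bounds hold with closed intervals and nesting depth three. This is the least depth at which the discretized probability can equal both $0$ and $1$ infinitely often.

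## 1. Introduction

Metric Temporal Logic (MTL) describes timing requirements on the paths of a system. When the system is a diffusion, the probability $P(\phi)$ of a formula $\phi$ is rarely available in closed form. A natural substitute is the probability $P_n(\phi)$ obtained by sampling the path at the multiples of $1/n$ and letting the temporal operators range over the samples.

Ikeda, Yamagata and Kihara [IYK24] proved that $P(\phi)$ is well defined and examined this approximation. For a class of one-dimensional diffusions and atoms, they showed that $P_n(\phi)\to P(\phi)$ for every *♭MTL-formula*, that is, every Boolean combination of atoms and unnested diamond operators with non-singular intervals. They also gave a formula of depth four, with open intervals, for which $P_n(\phi)$ is eventually $0$ although $P(\phi)>0$. They asked whether there is a counterexample with closed intervals, under which condition formulas with until converge, and what governs convergence in general.

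We show that no effective condition answers the last two questions completely, and we identify the limits that can occur. Our process is a standard Brownian motion $X$, and our only atom is $X_t>0$. All intervals are non-singular with integer endpoints, so the formulas belong to Metric Interval Temporal Logic (MITL) and no endpoint is ever rounded. Unbounded intervals are allowed. In this setting, Theorem 6.4 states the following.

1. The sets $\{n;\ P_n(\phi)>0\}$, written in binary, are exactly the context-sensitive sets. Each is realized with $P_n(\phi)\in\{0,1\}$. For instance, there is a formula with $P_n(\phi)=1$ for prime $n$ and $P_n(\phi)=0$ otherwise.
2. The limits $\lim_n P_n(\phi)$ are exactly the limit-computable reals in $[0,1]$. For instance, a formula with $P(\phi)=0$ can have discretized probabilities converging to Chaitin's halting probability.
3. Existence of the limit is $\Pi^0_3$-complete, and the property $P_n(\phi)\to P(\phi)$ is $\Pi^0_3$-hard.
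4. There is a formula with $P_n(\phi)\to P(\phi)$ for which the convergence has no computable rate.

By the third statement, every decidable or recursively enumerable sufficient condition for convergence misses some convergent formulas. This happens close to the fragment of [IYK24]. Our examples consist of two layers of untimed until operators applied to ♭MTL-formulas, and they can be written with closed intervals only.

The construction rests on two observations. First, the sampled path eventually displays every finite pattern of signs, and a ♭MTL-formula sliding along a pattern can check that it encodes a computation on the input $n$. Second, the output of the computation can be stored as a waiting time, which the arcsine law converts into a probability. These examples depend on unbounded operators and on the recurrence of $X$. The question on closed intervals was raised for diamond operators, so we also answer it with a separate bounded example that uses only $\Diamond_{[0,1]}$ (Proposition 7.2).

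Section 2 compares our results with earlier work, and Section 3 fixes the definitions. Section 4 encodes counter machines by formulas, and Section 5 derives the counterexamples. Section 6 proves the matching upper bounds and the main theorem. Section 7 shows that oscillation between the values $0$ and $1$ is impossible at depth two and in a natural fragment of arbitrary depth.

## 2. Related Works

Fu and Topcu [FT15] proposed discretization for controlled stochastic differential equations with MITL objectives. The counterexample and the convergence theorem of [IYK24, Sections 5 and 6] are, to our knowledge, the closest results to ours. More recently, Renganathan [Ren26] derived convergence of satisfaction probabilities from convergence of robustness values, provided that the limit has no mass at zero. Bahari Kordabad et al. [BMMS26] avoid the defects of fixed-time sampling by using hysteretic labels. Without probability, discrete and continuous semantics are compared in [HMP92, FR10].

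With singular intervals, MTL satisfiability is undecidable over dense time, whereas MITL satisfiability is decidable [AFH96]. Cassez, Henzinger and Raskin [CHR02] proved that control of timed automata with an unknown sampling rate is undecidable. We borrow from their work the idea of representing a counter by a number of sampling steps. A timed automaton can test clocks for equality, while our formulas read one bit through non-singular windows, so we need a different encoding. Some related questions on sampling rates are decidable [AKY10].

In finite model theory, context-free of any notion of time, spectra are characterized by a complexity class [JS74], and non-convergence of asymptotic probabilities is proved by finding codes of computations inside random structures [CHS87]. Our results follow the same pattern, with the sampling rate in place of the size of the structure.

Our upper bounds adapt three known ideas: the link between probability and words containing every finite word [Sta98], the bottom-up treatment of until operators [CY95], and the bounded memory needed for a non-singular interval [AFH96].

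## 3. Preliminaries

### 3.1. Formulas and their semantics

Let $X$ be a standard one-dimensional Brownian motion with $X_0=0$ on a complete probability space. We write $\mathbb N=\{0,1,\dots\}$, and $n$ always denotes a positive integer.

**Definition 3.1 (Syntax).** *Formulas* are given by
$$\phi::=p\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\,\mathcal U_I\,\phi_2,$$
where $I$ is an interval with endpoints $a<b$ in $\mathbb N\cup\{\infty\}$. We use the usual Boolean abbreviations, put $\Diamond_I\phi:=\top\,\mathcal U_I\,\phi$, and omit the subscript $[0,\infty)$.

The *depth* of a formula is the maximal number of nested until operators in it, including diamonds. A formula is *closed* if all its intervals have the form $[a,b]$ or $[a,\infty)$. It is *bounded* if all its intervals are bounded.

**Definition 3.2 (Continuous semantics).** The atom $p$ holds at $t\ge0$ if $X_t>0$. The formula $\phi_1\,\mathcal U_I\,\phi_2$ holds at $t$ if, for some $s\in I$, $\phi_2$ holds at $t+s$ and $\phi_1$ holds throughout $[t,t+s)$. We denote by $P(\phi)$ the probability that $\phi$ holds at $0$. This event is measurable by [IYK24, Section 4].

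**Definition 3.3 (Discrete semantics).** Let $w=w_0w_1\cdots$ be an infinite binary word and put $I_n:=\{j\in\mathbb N;\ j/n\in I\}$. At *resolution* $n$, the atom $p$ holds at position $i$ if $w_i=1$. The formula $\phi_1\,\mathcal U_I\,\phi_2$ holds at $i$ if, for some $j\in I_n$, $\phi_2$ holds at $i+j$ and $\phi_1$ holds at all positions in $[i,i+j)$. A word *satisfies* a formula if the formula holds at position $0$.

The *sign word* is defined by $w_i=1\Leftrightarrow X_{i/n}>0$. We denote by $P_n(\phi)$ the probability that it satisfies $\phi$ at resolution $n$.

These are the two semantics of [IYK24], with discrete time counted in steps. An infinite word is *disjunctive* if every finite word occurs in it. Every finite word then occurs infinitely often, and adding or deleting a finite prefix preserves the property.

**Lemma 3.4.** *The sign word is almost surely disjunctive. Every finite word beginning with $0$ is a prefix of the sign word with positive probability.*

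*Proof.* The second assertion holds because the increments have positive densities. For the first, fix a finite word $z$. The walk $(X_{i/n})_i$ is recurrent, so it visits $[-1,1]$ infinitely often. From any point of this interval, the next $|z|$ signs spell $z$ with probability bounded away from zero. The strong Markov property, applied at visits at least $|z|$ steps apart, shows that $z$ occurs almost surely. ∎

### 3.2. Counter machines and computability

A set of positive integers is *context-sensitive* if its binary expansions form a context-sensitive language. Equivalently, a nondeterministic Turing machine accepts it using space $O(\log n)$ on input $n$ [Kur64]. Nondeterministic space $O(\log n)$ is closed under complement [Imm88, Sze88].

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. A set is $\Pi^0_3$ if it is defined by quantifiers $\forall\exists\forall$ over $\mathbb N$ followed by a decidable relation.

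**Definition 3.5 (Counter machine).** A *machine* has states $1,\dots,m$ and $k$ counters, where $m,k\ge2$. A transition $(q,q',o)$ leads from state $q$ to state $q'$ and assigns an instruction $o_j$ to each counter $j$. The instructions relate the old value $c$ to the new value $c'$:
$$\mathsf{keep}:\ c'=c,\qquad \mathsf{inc}:\ c'=c+1,\qquad \mathsf{dec}:\ c'=c-1,\qquad \mathsf{zero}:\ c'=c=0.$$
There is at most one transition for each pair $(q,q')$, and none leaves $m$.

On input $n$, the counters range over $\{0,\dots,n\}$. A run starts in state $1$ with counters $(n,0,\dots,0)$, and it is *accepting* if it ends in state $m$.

**Fact 3.6 (see [FMR68]).**

1. *Every context-sensitive set is the set of inputs on which some machine has an accepting run.*
2. *Let $f_1(n),f_2(n)\in\{0,\dots,n\}$ be computable in space $O(\log n)$. Then some machine has exactly one accepting run on each input $n$, and this run ends with $c_1=f_1(n)$ and $c_k=f_2(n)$.*

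*The machines are obtained effectively from Turing machines with given space bounds.*

This is the usual simulation of a tape by counters. One cuts the tape into a fixed number of pieces, each coded by a number at most $n$, and manipulates the pieces by multiplication and division by constants. Small inputs are handled in the finite control, and parallel transitions are removed by adding states.

## 4. Encoding of Counter Machines

In this section, we construct a formula that recognizes the accepting runs of a fixed machine. The formula does not depend on $n$. Put
$$M:=30m,\qquad B:=(k+1)M,\qquad r_t:=tBn.$$

**Definition 4.1 (Code of a run).** The *block* of a configuration $(q,c)$ at position $r$ consists of the positions
$$r,\qquad r+10qn,\qquad r+jMn+c_j\quad(1\le j\le k).$$
The first two form its *header*.

For an accepting run $(q^1,c^1),\dots,(q^\ell,c^\ell)$ on input $n$, put $e:=r_\ell+kMn+c^\ell_k+1$. The *code* of the run is a word with positions $0,\dots,e+2Bn$. It has the letter $1$ on the block of $(q^t,c^t)$ at $r_t$ for $1\le t\le\ell$, and at its last position. All its other letters are $0$.

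Our basic formulas are
$$D_l:=\Diamond_{[l,l+1]}p,\qquad Z_l:=(\neg p)\,\mathcal U_{[l,l+1]}\top.$$
At position $i$, the formula $D_l$ says that $[i+ln,i+(l+1)n]$ contains a $1$, and $Z_l$ says that $[i,i+ln)$ contains none. In both semantics, $Z_l$ is equivalent to the ♭MTL-formula $\neg\Diamond_{[0,l)}p$.

For counter $j$, write $a=jM$ and put
$$\begin{aligned}
\mu_{j,\mathsf{keep}}&:=D_{a+1}\leftrightarrow D_{B+a+1},&\qquad
\mu_{j,\mathsf{inc}}&:=D_{a+1}\leftrightarrow\neg D_{B+a},\\
\mu_{j,\mathsf{dec}}&:=\neg D_a\leftrightarrow D_{B+a+1},&
\mu_{j,\mathsf{zero}}&:=D_a\wedge D_{B+a}.
\end{aligned}$$
When required at $n+1$ consecutive positions, these formulas compare counters exactly.

**Lemma 4.2.** *Suppose that the $1$'s of a word in $[r_t,r_{t+1}+(kM+3)n]$ form the blocks of $(q,c)$ at $r_t$ and of $(q',c')$ at $r_{t+1}$. Then $\mu_{j,o}$ holds throughout $[r_t-n,r_t]$ if and only if $(c_j,c'_j)$ obeys the instruction $o$.*

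*Proof.* At position $r_t-n+v$, where $0\le v\le n$, we have
$$D_a\Leftrightarrow c_j\le v,\qquad D_{a+1}\Leftrightarrow c_j\ge v,\qquad D_{B+a}\Leftrightarrow c'_j\le v,\qquad D_{B+a+1}\Leftrightarrow c'_j\ge v.$$
Thus $\mu_{j,\mathsf{inc}}$ holds for all $v$ exactly when the initial segments $\{v;\ v\le c_j\}$ and $\{v;\ v<c'_j\}$ of $\{0,\dots,n\}$ coincide. They have $c_j+1$ and $c'_j$ elements, so the condition is $c'_j=c_j+1$. The same count gives $c_j=c'_j$ for $\mathsf{keep}$ and $c_j=c'_j+1$ for $\mathsf{dec}$. Finally, $c_j,c'_j\le v$ for all $v$ means $c_j=c'_j=0$. ∎

Next we describe the shape of the following block. Put $A_q:=\{0,10q,M,2M,\dots,kM\}$. Let $L_q$ be the set of integers $l\in[kM+3,\,B+kM+2]$ such that $l-B-a\notin\{-1,0,1,2\}$ for all $a\in A_q$. Define
$$\nu_q:=D_B\wedge D_{B+10q}\wedge\bigwedge_{j=1}^k(D_{B+jM}\vee D_{B+jM+1})\wedge\bigwedge_{l\in L_q}\neg D_l,$$
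$$\sigma_q:=\bigvee_{\text{transitions }(q,q',o)}\Big(\nu_{q'}\wedge\bigwedge_{j=1}^k\mu_{j,o_j}\Big)\quad(q<m),\qquad \sigma_m:=\neg\Diamond_{[kM+3,\,2B]}p.$$

For the initial block, put $A_*:=\{B,\,B+10,\,B+M+1\}\cup\{B+jM;\ 2\le j\le k\}$. Let $\alpha$ be the conjunction, over $0\le l\le B+kM+2$, of $D_l$ if $\{l,l+1\}$ meets $A_*$ and of $\neg D_l$ otherwise. Finally, put
$$\begin{aligned}
\beta&:=(Z_1\vee\neg\Diamond_{[1,5]}p)\ \wedge\ \Diamond_{[0,B]}p\ \wedge\ \bigwedge_{q=1}^m\big((D_0\wedge D_{10q})\to\sigma_q\big),\\
\gamma&:=Z_{2B}\wedge\Diamond_{[0,2B]}p,\\
\rho&:=\alpha\wedge(\beta\,\mathcal U\,\gamma).
\end{aligned}$$
The formulas $\alpha,\beta,\gamma$ are closed and have depth one. Their values at $i$ depend only on the letters in $[i,i+2Bn]$.

**Lemma 4.3.** *A word that begins with the code of an accepting run on input $n$ satisfies $\rho$ at resolution $n$.*

*Proof.* By construction, $\alpha$ holds at $0$ and $\gamma$ holds at $e$. We check $\beta$ at a position $i<e$. The interval $[i,i+2Bn]$ ends before the last letter of the code, so only the $1$'s of the blocks matter. They are at least $10n$ apart, and one of them lies in $[i,i+Bn]$. This gives the first two conjuncts.

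Two of these $1$'s are more than $(10m+1)n$ apart unless they form a header. The formula $D_0\wedge D_{10q}$ requires two $1$'s at a distance between $(10q-1)n$ and $(10q+1)n$. Therefore, for $i<e$,
$$D_0\wedge D_{10q}\text{ holds at }i\iff i\in[r_t-n,r_t]\text{ and }q=q^t\text{ for some }t.\tag{4.1}$$

Let $i\in[r_t-n,r_t]$. Block $t$ ends by position $i+(kM+2)n$, so $\sigma_m$ holds at $i$ if $t=\ell$.

Suppose $t<\ell$ and write $q'=q^{t+1}$. The $1$ of block $t+1$ associated with $a\in A_{q'}$ lies in $i+[(B+a)n,(B+a+2)n]$. If it belongs to the header, it lies in $i+[(B+a)n,(B+a+1)n]$. Later blocks do not start before $i+2Bn$. Hence $\nu_{q'}$ holds at $i$, and Lemma 4.2 gives the rest of the required disjunct of $\sigma_{q^t}$. ∎

**Lemma 4.4.** *A word that satisfies $\rho$ at resolution $n$ begins with the code of an accepting run on input $n$.*

*Proof.* Let $w$ be the word. Choose $e$ such that $\gamma$ holds at $e$ and $\beta$ holds on $[0,e)$. Since $\alpha$ and $\gamma$ are incompatible, $e\ge1$. Let $w'$ be obtained by replacing all letters from position $e$ onward by $0$. By $\gamma$, the two words agree on $[0,e+2Bn)$. Hence, in $w'$ too, $\alpha$ holds at $0$ and $\beta$ holds on $[0,e)$. We work in $w'$.

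*Step 1: any two $1$'s are more than $4n$ apart.* Suppose there are $1$'s at $x<y\le x+4n$. Since $\alpha$ implies $\neg D_0$, we have $n<x<e$. Put $i:=x-n+1$. Then $0\le i<e$, $x\in[i,i+n)$ and $y\in[i+n,i+5n]$. This contradicts the first conjunct of $\beta$.

*Step 2: the blocks follow a run.* We construct inductively a run $(q^1,c^1),\dots,(q^t,c^t)$ whose blocks at $r_1,\dots,r_t$ are exactly the $1$'s in $[0,r_t+(kM+3)n]$.

For $a\in A_*$, the formula $\alpha$ requires a $1$ in each of $[(a-1)n,an]$ and $[an,(a+1)n]$. By Step 1 these are the same $1$, so it is at $an$. The negative conjuncts of $\alpha$ exclude all other $1$'s in the range. This proves the case $t=1$.

Suppose that the run is constructed up to $t$. Position $r_t$ carries a $1$, so $r_t<e$. Thus $\beta$ and $D_0\wedge D_{10q^t}$ hold throughout $[r_t-n,r_t]$, and so does $\sigma_{q^t}$.

Assume $q^t<m$, and let $(q^t,q',o)$ be a transition whose disjunct holds at $r_t$. For $a\in A_{q'}$, put
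$$J_a:=r_{t+1}+[(a-1)n,(a+3)n].$$
By $\nu_{q'}$ at $r_t$, every $1$ in $[r_t+(kM+3)n,\ r_{t+1}+(kM+3)n]$ lies in some $J_a$, and every $J_a$ contains a $1$. By Step 1, each $J_a$ contains exactly one.

If $q''\ne q'$, the interval $r_{t+1}+[(10q''-1)n,(10q''+1)n]$ meets no $J_a$. Hence $D_{B+10q''}$, and with it $\nu_{q''}$, fails throughout $[r_t-n,r_t]$. The disjunct of $(q^t,q',o)$ must therefore hold throughout this interval.

Now we compare $\nu_{q'}$ at the positions $r_t$ and $r_t-n$.

- For $a\in\{0,10q'\}$, the $1$ in $J_a$ lies in both $r_{t+1}+[an,(a+1)n]$ and $r_{t+1}+[(a-1)n,an]$. So it is at $r_{t+1}+an$.
- For $a=jM$, it lies in both $r_{t+1}+[an,(a+2)n]$ and $r_{t+1}+[(a-1)n,(a+1)n]$. So it is at $r_{t+1}+an+c'_j$ with $0\le c'_j\le n$.

These $1$'s form the block of $(q',c')$ at $r_{t+1}$. By Lemma 4.2, this configuration is a successor of $(q^t,c^t)$.

*Step 3: the end of the code.* Since $w'$ has finitely many $1$'s, the construction reaches $q^\ell=m$ for some $\ell$. Let $x\le r_\ell+(kM+1)n$ be the last position of this block, so that $x<e$. By Step 2 and by $\sigma_m$ at $r_\ell$, there is no $1$ in $(x,r_\ell+2Bn]$. This interval contains $[x+1,x+1+Bn]$, so $\beta$ fails at $x+1$. Therefore $e=x+1$.

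Finally, $\gamma$ says that $w$ continues from position $e$ with $2Bn$ zeros and then a $1$. Thus $w$ begins with the code. ∎

**Lemma 4.5.** *In the continuous semantics, $\rho$ is false at every time on every continuous path.*

*Proof.* Suppose that $\alpha$ holds at $t$, $\gamma$ holds at $t'\ge t$, and $\beta$ holds on $[t,t')$. By $\alpha$, we have $X_s>0$ for some $s\in[t+B,t+B+1]$. Since $X\le0$ on $[t',t'+2B)$, it follows that $s<t'$. By continuity, $X_{s+\varepsilon}>0$ for some $\varepsilon\in(0,1)$. At the time $s+\varepsilon-1\in[t,t')$, the formula $Z_1$ is false and $\Diamond_{[1,5]}p$ is true. This contradicts $\beta$. ∎

## 5. Discretization of MITL-formulas: Counterexamples

The encoding already yields formulas whose discretized probabilities have no limit.

**Theorem 5.1.** *For every context-sensitive set $A$, there is a closed formula $\phi$ of depth three such that $P(\phi)=0$ and*
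$$P_n(\phi)=\begin{cases}1&\text{if }n\in A,\\0&\text{if }n\notin A.\end{cases}$$

*Proof.* Take a machine for $A$ and put $\phi:=\Diamond\rho$. By Lemmas 4.3 and 4.4, a word satisfies $\phi$ exactly when the code of an accepting run occurs in it. Now apply Lemmas 3.4 and 4.5. ∎

The formula for $P_n(\phi)$ uses only disjunctivity. It therefore holds for every process or numerical scheme whose sign word is almost surely disjunctive, such as the lazy simple random walk.

To obtain other values, we test the path for a change of sign shortly after the first code ends. Put
$$g(u):=\frac2\pi\arctan\sqrt u.$$
This function maps $[0,1]$ onto $[0,1/2]$, and $|g(u)-g(u')|\le\sqrt{|u-u'|}$. The next lemma is a quantitative form of the arcsine law.

**Lemma 5.2.** *Let $W$ be a Brownian motion starting at $0$, and let $Y>0$ be independent of $W$ with $\mathbb E[Y]\le n^{-1/2}$. For $d\in\mathbb N$, the probability that the numbers $Y+W_{j/n}$, $d\le j\le d+n$, are all positive or all nonpositive differs from $g(d/n)$ by at most $4n^{-1/4}$.*

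*Proof.* Put $u:=d/n$ and
$$R:=\max_{0\le s\le1}(W_{u+s}-W_u),\qquad R_n:=\max_{0\le j\le n}(W_{u+j/n}-W_u).$$
These variables are independent of $(Y,W_u)$. By symmetry of the increments, and since ties have probability zero, the probability in question is $\mathbb P(R_n<|Y+W_u|)$.

Let $\xi,\xi'$ be independent standard normal variables. By the reflection principle, $R$ has the law of $|\xi|$, whose density is at most $1$. Hence
$$\mathbb P(R<|W_u|)=\mathbb P(|\xi|<\sqrt u\,|\xi'|)=g(u).$$

Kac's identity [Kac54] states that $\mathbb E[\max_{0\le j\le n}S_j]=\sum_{j=1}^n\mathbb E[S_j^+]/j$ for a random walk with $S_0=0$ and integrable steps. It gives
$$\mathbb E[R_n]=\frac1{\sqrt{2\pi n}}\sum_{j=1}^n\frac1{\sqrt j}\ \ge\ \frac{2\sqrt n-2}{\sqrt{2\pi n}}\ \ge\ \mathbb E[R]-n^{-1/2}.$$
So $\Delta:=R-R_n+Y$ is nonnegative with mean at most $2n^{-1/2}$.

If exactly one of the events $\{R_n<|Y+W_u|\}$ and $\{R<|W_u|\}$ occurs, then $\big|R-|W_u|\big|\le\Delta$. This has probability at most
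$$\mathbb P(\Delta>n^{-1/4})+\mathbb P\big(\big|R-|W_u|\big|\le n^{-1/4}\big)\le 2n^{-1/4}+2n^{-1/4}.\qquad∎$$

Write $G(0,u):=g(u)$ and $G(1,u):=1-g(u)$.

**Lemma 5.3.** *Let $b(n)\in\{0,1\}$ and $d(n)\in\{0,\dots,n-1\}$ be computable in space $O(\log n)$. One can construct a closed formula $\phi$ of depth three such that $P(\phi)=0$ and, for all $n$,*
$$|P_n(\phi)-G(b(n),d(n)/n)|\le4n^{-1/4}.$$

*Proof.* By Fact 3.6, take a machine whose unique accepting run ends with $c_1=b(n)n$ and $c_k=n-1-d(n)$. Put $K:=kM+2B+1$ and
$$\eta:=p\wedge D_{10m},\qquad \delta:=\big(\Diamond_{[K,K+1]}p\wedge\Diamond_{[K,K+1]}\neg p\big)\leftrightarrow D_{M+1},$$
$$\phi:=(\neg\rho)\ \mathcal U\ \Big(\rho\wedge\big((\neg\eta)\,\mathcal U\,(\eta\wedge\delta)\big)\Big).$$
This formula is closed and has depth three. Lemma 4.5 gives $P(\phi)=0$.

Fix $n$, and write $b=b(n)$ and $d=d(n)$. The code almost surely occurs in the sign word. Let $\iota$ and $\tau$ be the first and last positions of its first occurrence. By Lemmas 4.3 and 4.4, $\iota$ is the first position where $\rho$ holds. By (4.1), the first position from $\iota$ onward where $\eta$ holds is $r:=\iota+r_\ell$. Thus the sign word satisfies $\phi$ exactly when $\delta$ holds at $r$.

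At $r$, the formula $D_{M+1}$ holds exactly when $c_1=n$, that is, when $b=1$. Moreover,
$$\tau=r+kMn+c_k+1+2Bn=r+Kn-d.$$
Let $E$ be the event that the letters at positions $\tau+d,\dots,\tau+d+n$ are all equal. Then $P_n(\phi)=\mathbb P(E)$ if $b=0$, and $P_n(\phi)=1-\mathbb P(E)$ if $b=1$.

Since $\tau/n$ is a stopping time, the process $X_{\tau/n+s}-X_{\tau/n}$, $s\ge0$, is a Brownian motion independent of $Y:=X_{\tau/n}$. By Lemma 5.2, it remains to check that $Y>0$ and $\mathbb E[Y]\le n^{-1/2}$.

The code ends in $01$, so $Y>0$. Moreover, $\{\tau=j\}=E_j\cap\{X_{j/n}>0\}$, where $E_j$ depends only on the earlier samples and implies $X_{(j-1)/n}\le0$. Given those samples and $\tau=j$, the variable $\sqrt n\,Y$ has a density on $(0,\infty)$ proportional to
$$e^{-y^2/2}e^{-\lambda y},\qquad \lambda:=-\sqrt n\,X_{(j-1)/n}\ge0.$$
The second factor is nonincreasing, so the conditional mean is at most its value $\sqrt{2/\pi}<1$ for $\lambda=0$. ∎

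Slowing down the computation removes the restriction on space.

**Theorem 5.4.** *From a program for a sequence $(x_j)_{j\in\mathbb N}$ of rationals in $[0,1]$, one can construct a closed formula $\phi$ of depth three and a computable nondecreasing surjection $\kappa:\{1,2,\dots\}\to\mathbb N$ such that $P(\phi)=0$ and, for all $n$,*
$$|P_n(\phi)-x_{\kappa(n)}|\le6\cdot2^{-\kappa(n)/4}.$$
*In particular, $(P_n(\phi))_n$ and $(x_j)_j$ have the same accumulation points.*

*Proof.* The numbers $G(b,u)$ with $b\in\{0,1\}$ and rational $u\in[0,1)$ are dense in $[0,1]$. Hence we can compute such pairs $(b_j,u_j)$ with $|G(b_j,u_j)-x_j|<2^{-j}$.

Take a Turing machine that stores the pair with $j=0$ in its finite control and prints the pairs with $j=1,2,\dots$ in order. Let $\kappa(n)$ be the number of pairs that it has printed after $\lfloor\log_2n\rfloor$ steps. Then $\kappa$ is computable, nondecreasing and surjective, and $\kappa(n)\le\log_2n$.

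The functions $b(n):=b_{\kappa(n)}$ and $d(n):=\lfloor n\,u_{\kappa(n)}\rfloor$ are computable in space $O(\log n)$. The formula of Lemma 5.3 then satisfies
$$|P_n(\phi)-x_{\kappa(n)}|\le4n^{-1/4}+n^{-1/2}+2^{-\kappa(n)}\le6\cdot2^{-\kappa(n)/4}.\qquad∎$$

**Remark 5.5.** Since $\kappa(n)$ depends only on $\lfloor\log_2n\rfloor$, the same behavior occurs along the nested grids $n=2^j$. The value $P(\phi)=0$ is also inessential. For any formula $\chi$, the formula $\phi\vee(\chi\wedge\neg\Diamond\rho)$ has the discretized probabilities of $\phi$ and the continuous probability of $\chi$.

## 6. Discretization of MITL-formulas: Exact Characterizations

We now show that greater depth and non-closed intervals produce no further sets or limits. Let $\operatorname{Sp}(\phi)$ be the set of resolutions at which some disjunctive word satisfies $\phi$.

At a given resolution, we say that a word *resolves* $\phi$ if the right argument of every unbounded until operator in $\phi$ holds at infinitely many positions. We denote by $\phi^{[n]}$ the formula obtained from $\phi$ by replacing with $\bot$ every subformula $\psi_1\,\mathcal U_I\,\psi_2$ such that $I$ is unbounded and $n\notin\operatorname{Sp}(\psi_2)$.

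**Lemma 6.1.** *The following statements hold at resolution $n$.*

1. *Suppose that $w$ resolves $\phi$. For every subformula $\psi$ and position $i$, there is a finite prefix of $w$ such that $\psi$ has the same value at $i$ in all words with this prefix.*
2. *The formulas $\phi$ and $\phi^{[n]}$ agree on disjunctive words, and every disjunctive word resolves $\phi^{[n]}$.*
3. *We have $n\in\operatorname{Sp}(\phi)$ if and only if some word resolves and satisfies $\phi^{[n]}$.*
4. *We have $P_n(\phi)>0$ if and only if $n\in\operatorname{Sp}(\neg p\wedge\phi)$.*

*Proof.* (1) We use induction on $\psi$. Boolean operators and bounded until operators depend on finitely many values of their arguments. For an unbounded $\psi_1\,\mathcal U_I\,\psi_2$, choose $j\in I_n$ such that $\psi_2$ holds at $i+j$. In any word where this remains true, a witness beyond $j$ makes $j$ a witness too. So it suffices to fix the arguments on $[i,i+j]$.

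(2) The replaced subformulas are false at all positions of disjunctive words, which gives the agreement. For the second assertion, we use induction. The right argument of a remaining unbounded operator is satisfied by some disjunctive word, which resolves it by the induction hypothesis. By (1), some finite word forces this argument to hold. That finite word occurs infinitely often in every disjunctive word.

(3) One direction follows from (2). For the other, take a prefix given by (1) and extend it to a disjunctive word.

(4) The sign word almost surely begins with $0$ and is disjunctive, which gives one direction. Conversely, if $n\in\operatorname{Sp}(\neg p\wedge\phi)$, then (1) and (2) give a finite word beginning with $0$ all of whose disjunctive extensions satisfy $\phi$. Apply Lemma 3.4. ∎

Next we summarize a word by $O(\log n)$ bits. Fix a formula and a resolution $n$. For each subformula $\psi=\psi_1\,\mathcal U_I\,\psi_2$, put
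$$T_\psi(w):=\bigcup_j\,(I_n-j)\cap\mathbb N,$$
where $j$ ranges over the positions of $w$ such that $\psi_2$ holds at $j$ and $\psi_1$ holds on $[0,j)$. The *summary* $s(w)$ consists of $w_0$ and all the sets $T_\psi(w)$. Since $w$ satisfies $\psi$ exactly when $0\in T_\psi(w)$, the summary determines the value of every subformula at $0$.

**Lemma 6.2.** *For a fixed formula, summaries can be written with $O(\log n)$ bits. There are maps $F_0,F_1$ with $s(xw)=F_x(s(w))$ for $x\in\{0,1\}$. These maps and the summary $s(000\cdots)$ are computable in space $O(\log n)$.*

*Proof.* Let $I$ have endpoints $a<b$. If $b=\infty$, then $T_\psi(w)$ is empty or is a ray whose least element is at most $an+1$. If $b<\infty$, then $T_\psi(w)\subset[0,bn]$, and each of its maximal intervals not containing $0$ has at least $|I_n|\ge n-1$ elements. So it has at most $2b+2$ maximal intervals, and we record their endpoints.

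The set $T_\psi(xw)$ is the union of the following two sets:

- $I_n$, included if $xw$ satisfies $\psi_2$;
- $(T_\psi(w)-1)\cap\mathbb N$, included if $xw$ satisfies $\psi_1$.

This computes $F_x$ from the smaller subformulas to the larger ones. On $000\cdots$, every subformula is constant. The index $j$ then ranges over $\emptyset$, $\{0\}$ or $\mathbb N$, and the summary is computed in the same order. ∎

**Lemma 6.3.** *For every formula $\phi$, the set $\operatorname{Sp}(\phi)$ is context-sensitive. Moreover, there is an algorithm that, given $\phi$, $n$ and $i$, computes $P_n(\phi)$ within $2^{-i}$.*

*Proof.* We prove the first assertion by induction on $\phi$. By the induction hypothesis and closure under complement, a nondeterministic Turing machine can guess and verify $\phi^{[n]}$ in space $O(\log n)$. We take summaries for $\phi^{[n]}$, and let $C$ be the set of summaries of disjunctive words.

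For a finite word $z=z_1\cdots z_h$, write $F_z:=F_{z_1}\circ\dots\circ F_{z_h}$, and call $F_z(s)$ *reachable* from $s$. We claim that
$$s\in C\iff s\text{ is reachable from every summary that is reachable from }s(000\cdots).\tag{6.1}$$

Let $w$ be disjunctive. Each $T_\psi(w)$ is determined by finitely many values of the arguments of $\psi$. This is clear if $I$ is bounded. If $I$ is unbounded, Lemma 6.1(2) gives $j\in I_n$ at which $\psi_2$ holds. Then either $\psi_1$ fails before $j$ and no later position contributes, or $T_\psi(w)=\mathbb N$.

By Lemma 6.1(1), $w$ therefore has a prefix $z$ such that
$$F_z(s(w'))=s(w)\quad\text{for every infinite word }w'.\tag{6.2}$$
This proves the forward implication of (6.1). It also shows that some element of $C$ is reachable from $s(000\cdots)$. Since $C$ is closed under $F_0$ and $F_1$, the converse follows.

By Lemma 6.2, reachability can be verified in nondeterministic space $O(\log n)$. So can non-reachability, by [Imm88, Sze88]. The universal quantifier in (6.1) is a loop over strings of length $O(\log n)$. Hence, within this space, we can guess a summary that makes $\phi^{[n]}$ true and verify that it belongs to $C$. This proves the first assertion. With exhaustive search, the same procedure computes $\phi^{[n]}$ and $C$ from $\phi$ and $n$.

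Call a finite word $z$ *positive* if all summaries in $F_z(C)$ make $\phi^{[n]}$ true, and *negative* if all of them make it false. A disjunctive word with a positive prefix satisfies $\phi$, and one with a negative prefix does not. By (6.2), all sufficiently long prefixes of a disjunctive word are positive or negative.

Let $\pi_h^+$ and $\pi_h^-$ be the probabilities that the prefix of length $h$ of the sign word is positive and negative, respectively. Then
$$\pi_h^+\le P_n(\phi)\le1-\pi_h^-,\qquad \pi_h^++\pi_h^-\to1\quad(h\to\infty).$$
Each $\pi_h^\pm$ is a finite sum of standard Gaussian measures of polyhedral cones with integer coefficients, so it can be computed to any accuracy. We increase $h$ until the two bounds are close enough. ∎

We can now prove the main theorem. Formulas are those of Definition 3.1, with one atom and non-singular intervals with integer endpoints.

**Theorem 6.4.** *Let $X$ be a standard Brownian motion starting at $0$, and let $p$ stand for $X_t>0$.*

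1. *A set equals $\{n;\ P_n(\phi)>0\}$ for some formula $\phi$ if and only if it is context-sensitive. In that case one can take $P_n(\phi)\in\{0,1\}$ for all $n$.*
2. *A real in $[0,1]$ equals $\lim_nP_n(\phi)$ for some formula $\phi$ if and only if it is limit-computable.*
3. *The set $\{\phi;\ \lim_nP_n(\phi)\text{ exists}\}$ is $\Pi^0_3$-complete, and $\{\phi;\ P_n(\phi)\to P(\phi)\}$ is $\Pi^0_3$-hard.*
4. *There is a formula $\phi$ with $P_n(\phi)\to P(\phi)$ for which no computable function $N$ satisfies $|P_n(\phi)-P(\phi)|\le2^{-i}$ for all $i$ and all $n\ge N(i)$.*

*All existence and hardness assertions hold with closed formulas of depth three satisfying $P(\phi)=0$.*

*Proof.* (1) Combine Theorem 5.1 with Lemmas 6.1(4) and 6.3.

(2) By Lemma 6.3, we can compute a rational within $2^{-n}$ of $P_n(\phi)$, so every limit is limit-computable. Conversely, take a computable rational sequence converging to the given real, truncate it to $[0,1]$, and apply Theorem 5.4.

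(3) The limit exists exactly when
$$\forall i\ \exists N\ \forall n,n'\ge N\quad|P_n(\phi)-P_{n'}(\phi)|\le2^{-i}.$$
By Lemma 6.3, the last inequality is a $\Pi^0_1$ condition. So the whole condition is $\Pi^0_3$.

For hardness, recall that finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [Soa87, Chapter IV]. Hence every $\Pi^0_3$ set has the form
$$Q=\{y;\ \text{for every }i,\text{ only finitely many }s\text{ satisfy }H(y,i,s)\}$$
with $H$ decidable. Fix a computable bijection $\langle\cdot,\cdot\rangle:\mathbb N^2\to\mathbb N$. Given $y$, put $x_{\langle i,s\rangle}:=2^{-i}$ if $H(y,i,s)$ holds, and $x_{\langle i,s\rangle}:=0$ otherwise. Then $\liminf_jx_j=0$, and $\limsup_jx_j=0$ exactly when $y\in Q$.

Let $\phi_y$ be the formula given by Theorem 5.4. If $y\in Q$, then $P_n(\phi_y)\to0=P(\phi_y)$. Otherwise $P_n(\phi_y)$ has no limit. This reduces $Q$ to both sets.

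(4) Let $(h_j)$ enumerate the halting set computably and without repetition, and apply Theorem 5.4 to $x_j:=2^{-h_j}$. Then $P_n(\phi)\to0=P(\phi)$.

Suppose that a computable $N$ exists. Given $h$, compute $j_0>\kappa(N(h+2))$ with $6\cdot2^{-j_0/4}\le2^{-h-2}$. Every $j\ge j_0$ equals $\kappa(n)$ for some $n\ge N(h+2)$. Hence $x_j\le2^{-h-1}$, and so $h_j\ne h$. We could then decide whether $h$ is in the halting set by inspecting $h_0,\dots,h_{j_0-1}$, which is impossible. ∎

## 7. Discretization of MITL-formulas: Restricted Syntax

The formulas of Theorem 5.1 have depth three. Apart from the formulas $Z_l$, they use only closed diamond operators and untimed until operators. We show that the depth cannot be lowered and that these two kinds of operators alone do not suffice.

**Theorem 7.1.** *Suppose that $\phi$ satisfies one of the following conditions.*

1. *Its depth is at most two.*
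2. *It is closed, and each of its until operators is a diamond or has left endpoint $0$.*

*Then $P_n(\phi)$ cannot take both of the values $0$ and $1$ infinitely often.*

*Proof of case (1).* Let $n\ge3$. Every formula of depth zero is equivalent to $\top$, $\bot$, $p$ or $\neg p$.

First consider $\psi_1\,\mathcal U_I\,\psi_2$, where both arguments have depth zero and $I$ is unbounded with left endpoint $a$. Put $I':=I\cap[0,a+1]$. On disjunctive words, this formula is equivalent to:

- $\bot$, if $\psi_2$ is unsatisfiable;
- $\psi_1\,\mathcal U_{I'}\top$, if $\psi_2$ is satisfiable and $\psi_1\vee\psi_2$ is a tautology;
- $\psi_1\,\mathcal U_{I'}\,\psi_2$ otherwise, since then $\psi_1$ implies $\psi_2$.

So we may assume that every unbounded operator in $\phi$ is outermost and has bounded arguments of depth at most one.

Cut a word into segments of length $n$. The *type* of a segment records its first two letters and whether all its letters from the second onward are equal. At a multiple of $n$, the value of a bounded formula of depth at most one depends only on the types of finitely many following segments, in a way that does not depend on $n$.

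To see this, consider $\psi_1\,\mathcal U_I\,\psi_2$ at position $0$. The assertion is clear if $\psi_1$ is constant or $\psi_2=\bot$. Otherwise, let $f\le\infty$ be the first position where $\psi_1$ fails. The formula says $f\ge\min I_n$, $f>\min I_n$ or $f\in I_n$, according as $\psi_2$ is $\top$, $\psi_1$ or $\neg\psi_1$. The types decide these conditions, because they determine whether $f=jn$, $f=jn+1$ or $jn+1<f<(j+1)n$.

Fix a sequence of triples $(a_j,b_j,c_j)\in\{0,1\}^3$ that contains every finite sequence of triples and has $a_0=0$. Let $w^{(n)}$ be the word whose $j$-th segment is $a_jb_j$ followed by $n-2$ copies of $c_j$. Its sequence of types does not depend on $n$, and it contains every finite sequence of types infinitely often.

Let $\psi_2$ be the right argument of an unbounded operator of $\phi$. By the above, there are two possibilities. Either $\psi_2$ is unsatisfiable for every $n\ge3$, or it holds in $w^{(n)}$ at $jn$ for all $j$ in an infinite set independent of $n$. In the second case, $\operatorname{Sp}(\psi_2)$ contains every $n\ge3$, because $\psi_2$ is bounded.

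Consequently, $\phi':=\phi^{[n]}$ does not depend on $n$, and $w^{(n)}$ resolves it. As in Lemma 6.1(1), we can cut the unbounded intervals of $\phi'$ at an integer independent of $n$ without changing its value at position $0$ of $w^{(n)}$.

This value is expressed by one first-order sentence about the order $(\{0,\dots,n-1\},<)$. Indeed, write positions as $jn+r$ with $0\le r<n$, and note that only boundedly many $j$ are relevant. For fixed $j$, the letter depends only on whether $r=0$, $r=1$ or $r\ge2$. For fixed $j$ and $j'$, the order of $jn+r$ and $j'n+r'$, and the membership of their difference in $I_n$, depend only on the order of $r$ and $r'$.

A first-order sentence has the same value in all sufficiently long finite linear orders [Lib04, Chapter 3]. Hence $w^{(n)}$ satisfies $\phi'$ for all large $n$, or it satisfies $\neg\phi'$ for all large $n$. By Lemma 6.1(3) and (4), either $P_n(\phi)>0$ for all large $n$ or $P_n(\phi)<1$ for all large $n$. ∎

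*Proof of case (2).* We use a stretching argument in the spirit of digitization [HMP92]. The map $\pi(i):=\lfloor in/(n+1)\rfloor$ is a nondecreasing surjection of $\mathbb N$ with $\pi(0)=0$ and $\pi(i+n+1)=\pi(i)+n$. For a word $w$, put $w^+_i:=w_{\pi(i)}$.

We claim that a formula of this fragment holds at $i$ in $w^+$ at resolution $n+1$ exactly when it holds at $\pi(i)$ in $w$ at resolution $n$. We use induction on the formula. For closed $I$, the map $\pi$ sends $i+I_{n+1}$ onto $\pi(i)+I_n$, which settles diamond operators. For an until operator with left endpoint $0$, a witness position $j$ in $w^+$ gives the witness $\pi(j)$ in $w$. Conversely, a witness position $j'$ in $w$ gives the witness $\min\{j\ge i;\ \pi(j)=j'\}$ in $w^+$. This proves the claim.

We now show by induction that $\operatorname{Sp}(\psi)$ is finite or cofinite for every $\psi$ in the fragment. By the induction hypothesis, $\psi^{[n]}$ is a fixed formula $\psi'$ for large $n$. If $w$ resolves and satisfies $\psi'$ at resolution $n$, then $w^+$ does so at resolution $n+1$. By Lemma 6.1(3), $n\in\operatorname{Sp}(\psi)$ implies $n+1\in\operatorname{Sp}(\psi)$ for large $n$, which completes the induction.

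Taking $\psi=\neg p\wedge\phi$ shows that $\{n;\ P_n(\phi)>0\}$ is finite or cofinite. ∎

Neither restriction guarantees convergence to $P(\phi)$. The formula $(\neg p)\,\mathcal U_{[0,1]}\,p$ satisfies both. Its continuous probability is $0$ because $\{t;\ X_t>0\}$ has no least element, while its discretized probability tends to $1$.

Convergence also fails with closed diamond operators alone. This answers the question at the end of [IYK24, Section 5].

**Proposition 7.2.** *Put*
$$\theta:=p\wedge\Diamond_{[0,1]}\neg p\wedge\neg\Diamond_{[0,1]}(\neg p\wedge\Diamond_{[0,1]}p),\qquad\phi:=\Diamond_{[0,1]}\theta.$$
*Then $P(\phi)=0$ and $\liminf_nP_n(\phi)>0$.*

*Proof.* Brownian motion started at $0$ takes positive values at arbitrarily small times. By the strong Markov property, almost surely, $X$ takes positive values immediately after its first zero following any rational time.

Suppose that $\theta$ holds at $t$ on such a path. Then $X_t>0$, and the first zero $s$ after $t$ satisfies $s\le t+1$. It is also the first zero after a rational time in $(t,s)$. Hence $\neg p\wedge\Diamond_{[0,1]}p$ holds at $s$, contradicting $\theta$. Thus $P(\phi)=0$.

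With positive probability, $X_{1/2}>0$ and $X<0$ on $[1,3]$. On this event, for all large $n$, there is a last grid time $t<1$ with $X_t>0$. No grid time in $(t,3]$ satisfies $p$, so $\theta$ holds at $t$ in the discrete semantics. Fatou's lemma gives $\liminf_nP_n(\phi)>0$. ∎

## 8. Conclusion

For Brownian motion and MITL-formulas over the atom $X_t>0$ with integer endpoints, we have characterized the limits of the discretized probabilities, the sets of resolutions at which they are positive, and the complexity of deciding whether a limit exists. Two layers of untimed until operators over ♭MTL already attain all three bounds. The convergence theorem of [IYK24] may extend to further fragments, but no effective extension can contain exactly the convergent formulas.

We proved the optimality of depth three only for oscillation between the values $0$ and $1$. We have not determined whether $\lim_nP_n(\phi)$ exists for every formula of depth two, or whether convergence is decidable at that depth.
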